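# The Exact Trade-off Between Accuracy and Queries in Minimax Curriculum Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how close a learner can get to the solution of minimax curriculum learning (MCL) with a given number of queries to its submodular diversity function. Consider $n$ samples, training sets of size $k$, and $m$ model parameters. For every budget strictly between the orders $n^{q+1}$ and $n^{q+2}$, we show that the best normalized squared distance to the solution tends to exactly
$$\frac{m}{m+1}\cdot\frac{k-q}{k}\Big(1-\frac1{k-q}\Big)^{k-q}.$$
The upper bound is deterministic, improves the main theorem of Zhou and Bilmes, and removes its convergence assumption. The lower bound holds for all randomized algorithms. For large $m$ and $k$, we reach the first step of this staircase with a nearly linear number of queries in total, whatever the losses are. For smooth losses we also obtain an accelerated linear rate with no accumulation of error.

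## 1 Introduction

Curriculum learning (Bengio et al., 2009) and self-paced learning (Kumar et al., 2010) train a model on a sequence of selected subsets of the data. In MCL, introduced by Zhou & Bilmes (2018), the selection is made by a game. Let $V$ be a set of $n$ samples with losses $\ell_i:\mathbb R^m\to\mathbb R$, let $F$ be a normalized monotone submodular function on $V$, and let $\lambda>0$. One stage seeks
$$w^*=\arg\min_w g(w),\qquad g(w)=\max_{|A|=k}G(w,A),\qquad G(w,A)=\sum_{i\in A}\ell_i(w)+\lambda F(A).\tag{1}$$
Zhou and Bilmes use $|A|\le k$, which is equivalent for their nonnegative losses. They alternate greedy selection with gradient steps. Their Theorem 1 states that if the losses are $\beta$-strongly convex and the iteration converges to $\hat w$, then
$$\|\hat w-w^*\|^2\le\frac{2}{k\beta}\Big(\frac1\alpha-1\Big)g(w^*).\tag{2}$$
Here $\alpha$ is the greedy ratio $1-1/e$, or $(1-e^{-\kappa_G})/\kappa_G$ if $G$ has curvature at most $\kappa_G$.

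Convergence is a real assumption. For $k=1$, $F(A)=|A|$ and the two losses $\frac12(w\pm1)^2$, unit steps alternate between $1$ and $-1$. Moreover, Eq. (2) does not say what this accuracy costs, or what more effort would buy.

Later work concerns objective values. For general convex-submodular problems, Adibi et al. (2022) obtain $(1-1/e)g(\hat w)\le g(w^*)+\epsilon$ with $O(\epsilon^{-2})$ greedy calls. Each call costs $nk$ queries, and the hidden constant depends on the losses. Through strong convexity, this gives Eq. (2) again, up to an additive error. Sviridenko et al. (2017) and Feldman (2021) maximize a submodular plus a linear function, losing about a $1/e$ fraction of the submodular part only. Mitra et al. (2021) allow a smooth concave term.

For plain submodular maximization, query complexity is well understood. Nemhauser & Wolsey (1978) showed that the best relative error with $O(n^{q+1})$ queries is
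$$\Gamma_{k,q}\triangleq\frac{k-q}{k}\Big(1-\frac1{k-q}\Big)^{k-q},\qquad 0\le q<k.$$
Nearly linear algorithms exist for cardinality constraints (Badanidiyuru & Vondrák, 2014) and matroids (Terao, 2026). These results do not settle Eq. (1). Their error scales with the whole objective, including the loss, and hardness of finding a set does not by itself make $w^*$ hard to locate.

### 1.1 Our Approach

Write $F(i|A)=F(A\cup i)-F(A)$. As in Sviridenko et al. (2017), we remove the modular part of $F$:
$$H(A)\triangleq F(A)-\sum_{i\in A}F(i|V\setminus i),\qquad H_j\triangleq\max_{|A|=j}H(A).$$
The natural unit of squared error is $\lambda H_k/(k\beta)$, which never exceeds the right side of Eq. (2). We prove four results.

- With $O(n^{q+1})$ queries, the error is at most $\Gamma_{k,q}+\epsilon$ units. Relative to a known bound on $H_k$, the constant improves to $\frac m{m+1}\Gamma_{k,q}+\epsilon$ (Theorem 1).
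- Any smaller constant requires $\Omega(n^{q+2})$ queries, in every dimension (Theorem 2).
- Uniformly in $m$, $k$ and the losses, $\tilde O(n/\epsilon^3)$ queries give $1/e+\epsilon$ units (Theorem 3). For fixed $\epsilon$ and $k\gg\log^2 n$, this is fewer than the $nk$ queries of one greedy call.
- For $L$-smooth losses, the same accuracy is approached at rate $1-\sqrt{\beta/L}$ per gradient pass (Theorem 4).

These are oracle bounds. We count evaluations of $F$, and in Theorem 4 also gradient passes. Auxiliary convex programs and geometric computations are taken to be exact.

## 2 Minimax Curriculum Learning with a Query Budget

Throughout, each $\ell_i$ is $\beta$-strongly convex and $\mu\triangleq k\beta$, so $g$ is $\mu$-strongly convex. The losses may be negative or nonsmooth unless stated otherwise. With $\bar\ell_i=\ell_i+\lambda F(i|V\setminus i)$, we have $G(w,A)=\sum_{i\in A}\bar\ell_i(w)+\lambda H(A)$. A set function $f$ has curvature at most $\kappa$ if $f(i|V\setminus i)\ge(1-\kappa)f(i)$ for all $i$.

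**Proposition 1.** *$H$ is normalized, monotone and submodular, and $H_1\le H_k\le kH_1$. If $F$ has curvature $\kappa_F$, then $H_k\le\kappa_F\max_{|A|=k}F(A)$. If the losses are nonnegative and $G(w^*,\cdot)$ has curvature at most $\kappa_G$, then*
$$\lambda H_k\le\kappa_G\,g(w^*)\le2(1/\alpha-1)\,g(w^*).$$

We prove this in Appendix 3.1.

### 2.1 Submodular Maximization

We need a selection rule that loses nothing on the losses and only $\Gamma_{k,q}$ on the diversity. We combine partial enumeration (Nemhauser & Wolsey, 1978) with non-oblivious local search (Filmus & Ward, 2014; Sviridenko et al., 2017). Our potential uses the geometric weights of distorted greedy (Harshaw et al., 2019).

**Lemma 1.** *For any $w$, $0\le q<k$ and $\epsilon\in(0,1)$, a deterministic procedure with $O\big(\epsilon^{-1}k^22^kn\binom nq\big)$ queries finds a $k$-set $A_w$ such that*
$$G(w,A_w)\ge g(w)-(\Gamma_{k,q}+\epsilon)\lambda H_k.$$

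*Proof.* If $H_1=0$, then $G$ is modular and the claim is trivial. Otherwise let $r=k-q$ and $\rho=1-1/r$, with $0^0=1$. For each $q$-set $I$, put $f(S)=H(I\cup S)-H(I)$. For an $r$-set $S\subseteq V\setminus I$, let $f_j(S)$ be the average of $f$ over the $j$-subsets of $S$, and define
$$\Psi(S)=\sum_{i\in S}\bar\ell_i(w)+\lambda\sum_{j=1}^r\frac{\rho^{r-j}}{j}f_j(S).$$
Start from a maximizer of the first sum. Swap single elements as long as a swap raises $\Psi$ by more than $\epsilon\lambda H_1/k$. Return the best of the resulting sets $I\cup S$.

The second term of $\Psi$ lies in $[0,\lambda kH_1]$, so there are at most $k^2/\epsilon$ swaps for each $I$. Examining all swaps takes $O(n2^k)$ queries. This gives the query bound.

Let $A^*$ maximize $G(w,\cdot)$. Ordering $A^*$ greedily for $H$ gives non-increasing gains. Hence its first $q$ elements form a set $I$ such that $O=A^*\setminus I$ has $f(O)\le\frac rkH_k$. Let $S$ be the final set for this $I$, and write $f_j=f_j(S)$ and $C=S\cap O$.

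For $s\in S$, let $\nu_j(i,s)$ be the mean of $f(i|R)$ over the $(j-1)$-subsets $R$ of $S\setminus s$. For $o\in O\setminus S$, and trivially for $o=s$,
$$\Psi(S-s+o)-\Psi(S)=\bar\ell_o(w)-\bar\ell_s(w)+\frac\lambda r\sum_{j=1}^r\rho^{r-j}\big[\nu_j(o,s)-\nu_j(s,s)\big].\tag{3}$$
Also $\sum_{s\in S}\nu_j(s,s)=r(f_j-f_{j-1})$. Let $\sigma:O\to S$ be a uniformly random bijection fixing $C$ pointwise. We claim that
$$\mathbb E\sum_{o\in O}\nu_j(o,\sigma(o))\ge f(O)-f_{j-1}.\tag{4}$$

Let $R$ be a uniform $(j-1)$-subset of $S$. For $o\in C$, we have $\nu_j(o,o)\ge\mathbb Ef(o|R)$, because $f(o|R)=0$ when $o\in R$. For $o\in O\setminus C$,
$$\mathbb E\,\nu_j(o,\sigma(o))=\mathbb E[Wf(o|R)]\ge\mathbb E[Wf(o|R\cup C)],\qquad W=\frac{r}{r-j+1}\Big(1-\frac{|R\setminus C|}{|S\setminus C|}\Big).$$
Here $\mathbb EW=1$. Given its size, $R\setminus C$ is a uniform subset of $S\setminus C$. Thus both $W$ and the conditional mean of $f(o|R\cup C)$ are non-increasing in $|R\setminus C|$. By Chebyshev's association inequality, the last expectation is at least $\mathbb Ef(o|R\cup C)$. Submodularity now bounds the left side of Eq. (4) below by
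$$\mathbb E\big[f(R\cup C)-f(R)\big]+\mathbb E\big[f(R\cup O)-f(R\cup C)\big]\ge f(O)-f_{j-1},$$
which proves the claim.

Sum Eq. (3) over the pairs $(o,\sigma(o))$ and take expectations. Local optimality gives
$$\epsilon\lambda H_1\ge\sum_{i\in O}\bar\ell_i(w)-\sum_{i\in S}\bar\ell_i(w)+\lambda\sum_{j=1}^r\rho^{r-j}\Big[\frac{f(O)}r-(f_j-\rho f_{j-1})\Big].$$
The last sum equals $(1-\rho^r)f(O)-f(S)$. Therefore $G(w,I\cup S)\ge g(w)-\lambda\rho^rf(O)-\epsilon\lambda H_1$, and $\rho^rf(O)\le\Gamma_{k,q}H_k$. □

### 2.2 Convergence Analysis

Lemma 1 evaluates $g$ up to a one-sided error. We next use these evaluations to locate $w^*$.

**Theorem 1. (Inner-loop accuracy)** *Let $0\le q<k$ and $\epsilon\in(0,1)$, and let $B\ge0$ be any input parameter. A deterministic algorithm with at most $C_\epsilon\,m\,3^kn\binom nq$ queries, where $C_\epsilon$ depends only on $\epsilon$, returns $\hat w$ satisfying*
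$$\|\hat w-w^*\|^2\le\frac{\lambda}{k\beta}\Big[\Gamma_{k,q}\Big(\max\{H_k,B\}-\frac B{m+1}\Big)+\epsilon H_k\Big].\tag{5}$$
*In particular, $B=0$ gives $(\Gamma_{k,q}+\epsilon)\frac{\lambda H_k}{k\beta}$, and any $B\ge H_k$ gives $\big(\frac m{m+1}\Gamma_{k,q}+\epsilon\big)\frac{\lambda B}{k\beta}$.*

*Proof.* Write $\Gamma=\Gamma_{k,q}$. After $2n+1$ queries we know $D=\lambda kH_1$ and $g_0(w)=\max_{|A|=k}\sum_{i\in A}\bar\ell_i(w)$. We have $g_0\le g\le g_0+D$. If $D=0$, return the minimizer of $g_0$. Otherwise consider the convex body
$$K=\{w:g_0(w)\le\min g_0+D\}.$$
It contains $w^*$, and $g\le\min g_0+2D$ on $K$. Strong convexity gives $\mu\operatorname{diam}(K)^2\le8D$.

Set $\tau=\epsilon/(104k)$, so that $26\tau D\le\epsilon\lambda H_k/4$. Lemma 1 supplies values $\hat g(w)=G(w,A_w)$ with
$$g-E\le\hat g\le g,\qquad E=(\Gamma+\epsilon/4)\lambda H_k.$$

**1) The case $m<1/\epsilon$.** By John's (1948) theorem, there are a point $c$ and a centered ellipsoid $\mathcal E$ with $c+\mathcal E\subseteq K\subseteq c+m\mathcal E$. Let $\mathcal N$ be a maximal $\tau$-separated subset of $K$ in the norm of $\mathcal E$. Comparing volumes gives $|\mathcal N|\le(3m/\tau)^m$.

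Some $u^*\in\mathcal N$ is within $\tau$ of $(1-\tau)w^*+\tau c$ in that norm, so $u^*\in(1-\tau)w^*+\tau K$. Convexity and the diameter bound give
$$g(u^*)\le g(w^*)+2\tau D,\qquad \mu\big|\|u-u^*\|^2-\|u-w^*\|^2\big|\le16\tau D\quad\text{for all }u\in K.\tag{6}$$

Evaluate $\hat g$ on $\mathcal N$, and define
$$\omega(u)=\max\Big\{\Gamma\lambda B,\ \max_{u'\in\mathcal N}\Big[\hat g(u)-\hat g(u')+\frac\mu2\|u-u'\|^2\Big]\Big\}.$$
Then $\mu\|u-u'\|^2\le\omega(u)+\omega(u')$ on $\mathcal N$. Since $g(u')\ge g(w^*)+\frac\mu2\|u'-w^*\|^2$, Eq. (6) also gives
$$\omega(u^*)\le\max\{\Gamma\lambda B,\ E+10\tau D\}.$$

Return the minimizer $\hat w$ of $\max_{u\in\mathcal N}[\mu\|w-u\|^2-\omega(u)]$, and let $\vartheta$ be the minimum value. We bound $\vartheta$ by a weighted form of the classical argument for Jung's (1901) theorem. By optimality and Carathéodory's theorem, $\hat w=\sum_{j=0}^mp_ju_j$ is a convex combination of points attaining the maximum. Hence $\hat w\in K$, and
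$$\vartheta=\frac\mu2\sum_{i\ne j}p_ip_j\|u_i-u_j\|^2-\sum_jp_j\omega(u_j)\le-\sum_jp_j^2\,\omega(u_j)\le-\frac{\Gamma\lambda B}{m+1}.$$
Finally, $\mu\|\hat w-w^*\|^2\le\omega(u^*)+\vartheta+16\tau D$, which gives Eq. (5).

**2) The case $m\ge1/\epsilon$.** Run the center-of-gravity method from $K$ for $\lceil3m\ln(1/\tau)\rceil$ steps. At the current centroid $w_j$, take a subgradient $s_j$ of $G(\cdot,A_{w_j})$ and keep the half-space $\langle s_j,w-w_j\rangle\le0$. If $s_j=0$, use any half-space through $w_j$. Every point $u$ discarded at step $j$ satisfies $G(u,A_{w_j})\ge\hat g(w_j)$.

Let $\tilde g$ be the maximum of $g_0$ and all the functions $G(\cdot,A_{w_j})$, and let $\tilde w$ minimize it. As $g_0\le\tilde g\le g$, we have $\tilde w\in K$.

A cut through the centroid keeps at most a $1-1/e$ fraction of the volume (Grünbaum, 1960). The final volume is therefore less than $\tau^m\operatorname{vol}K$, so some $u\in(1-\tau)\tilde w+\tau K$ was discarded. If $w'$ is the centroid with the smallest value of $\hat g$, then
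$$g(w')-E\le\hat g(w')\le\tilde g(u)\le\tilde g(\tilde w)+2\tau D.$$
Strong convexity of $g$ and $\tilde g$, together with $\tilde g(w^*)\le g(w^*)$, gives
$$\tfrac\mu2\|w'-w^*\|^2\le g(w')-g(w^*),\qquad \tfrac\mu2\|\tilde w-w^*\|^2\le g(w^*)-\tilde g(\tilde w).$$
Return $\hat w=(w'+\tilde w)/2$. Adding the two inequalities yields
$$\mu\|\hat w-w^*\|^2\le E+2\tau D\le(\Gamma+\epsilon/2)\lambda H_k.$$
This implies Eq. (5), because $\max\{H_k,B\}-\frac B{m+1}\ge\frac m{m+1}H_k$ and $\frac\Gamma{m+1}\le\frac\epsilon2$.

For fixed $\epsilon$, both cases call Lemma 1 at most $m\cdot\mathrm{poly}(k)$ times. The polynomial is absorbed into $3^k$. □

**Remarks:** By Proposition 1, already $q=0$ and $B=0$ multiply the bound in Eq. (2) by at most $\Gamma_{k,0}+\epsilon$, where $\Gamma_{k,0}<1/e$. The factor $\Gamma_{k,q}$ decreases to zero as $q$ grows. Neither Eq. (5) nor the query count involves the size or the Lipschitz constants of the losses.

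We now show that both $\Gamma_{k,q}$ and $m/(m+1)$ are optimal. Put $\Gamma_{k,-1}=1$.

**Theorem 2. (Matching lower bound)** *For each $\epsilon\in(0,1)$ there is $c_\epsilon>0$ with the following property. Let $m\ge1$, $n\ge k/c_\epsilon$, $-1\le q\le k-2$ and $\beta,\lambda,B>0$. Consider a randomized algorithm that knows these parameters and the losses, and makes at most*
$$Q=c_\epsilon n\quad(q=-1),\qquad\qquad Q=2^{-k}\Big(\frac{c_\epsilon n}{k\ln(2k)}\Big)^{q+2}\quad(q\ge0)$$
*queries. On some instance with nonnegative quadratic losses and $F\le B$,*
$$\mathbb E\|\hat w-w^*\|^2\ge\Big(\frac m{m+1}-\epsilon\Big)\Gamma_{k,q}\frac{\lambda B}{k\beta}.\tag{7}$$
*Also, on some such instance, the squared error is at least this large with probability at least $\epsilon/8$.*

*Proof.* Let $\Gamma=\Gamma_{k,q}$, $\eta=\epsilon/3$ and $M=1+\min\{m,\lceil1/\eta\rceil\}\le5/\epsilon$. Take a regular simplex $p_1,\dots,p_M\in\mathbb R^m$, centered at the origin, with
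$$\tfrac\mu2\|p_i-p_j\|^2=(1-\eta)\Gamma\lambda B\qquad(i\ne j).$$
We construct fixed losses, a fixed function $F_0$, and for each $j$ a random function $F$, such that

(a) $w^*=p_j$, and

(b) $\Pr[F(A)\ne F_0(A)]\le\eta/Q$ for every fixed $A$.

This suffices. Fix the random bits of the algorithm, and let $w_0$ be its output on $F_0$. For every $j$, by (b), its output on $F$ is also $w_0$ with probability at least $1-\eta$. Moreover,
$$\frac\mu M\sum_j\|w_0-p_j\|^2\ge\mu\|p_1\|^2=\frac{M-1}M(1-\eta)\Gamma\lambda B.$$
Since $\frac{M-1}M\ge\frac m{m+1}-\eta$, averaging over a uniform $j$ proves Eq. (7). At least one $j$ reaches the displayed average, and $(1-\eta)/M\ge\epsilon/8$. This proves the probability statement.

**1) The case $q\ge0$.** Split $V$ into nearly equal groups $V_1,\dots,V_M$. Give every sample in $V_l$ the loss $\frac\beta2\|w-p_l\|^2$. Let $A^*$ be a uniform $k$-subset of $V_j$.

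We hide $A^*$ using a function of the type introduced by Nemhauser & Wolsey (1978). Put $r=k-q$, $\rho=1-1/r$, $a=|A\cap A^*|$ and $b=|A\setminus A^*|$, and define
$$d_0(t)=\begin{cases}k-t,&t\le q,\\ r\rho^{t-q},&t\ge q,\end{cases}\qquad d(a,b)=\begin{cases}d_0(a+b),&a\le q+1,\\ (k-a)\rho^b,&a\ge q.\end{cases}$$
The definitions agree where their ranges overlap. Increasing $a$ by one lowers $d$ by $\rho^{(\min\{a,q\}+b-q)_+}$. Increasing $b$ by one lowers $d$ by that amount times $\min\{1,(k-a)/r\}$. Both decrements are nonnegative and non-increasing in $a$ and $b$. Truncation preserves monotone submodularity, so
$$F(A)=B\Big(1-\frac{\max\{d(a,b),\eta\Gamma\}}k\Big),\qquad F_0(A)=B\Big(1-\frac{\max\{d_0(|A|),\eta\Gamma\}}k\Big)$$
are normalized, monotone and submodular.

To check (a), let $|A|=k$ with $b\ge1$. If $b\le r$, then $d=b\rho^b\ge b\Gamma$. Otherwise $d=r\rho^r=k\Gamma\ge b\Gamma$. At $p_j$, samples in $V_j$ have loss zero, and the others have loss $(1-\eta)\Gamma\lambda B/k$. Therefore
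$$G(p_j,A)\le\lambda B(1-\eta\Gamma b/k)\le\lambda F(A^*)=G(p_j,A^*).$$
Since $g\ge\lambda F(A^*)$ everywhere, $w^*=p_j$.

To check (b), note that $d(a,b)\le d_0(a+b)$ by Bernoulli's inequality. Also $d_0(t)\le\eta\Gamma$ for $t\ge t_0\triangleq k+k\ln(k/\eta)$. Thus $F(A)\ne F_0(A)$ requires both $|A|<t_0$ and $a\ge q+2$. As $|V_j|\ge n/(2M)$, this has probability at most
$$\binom k{q+2}\Big(\frac{2Mt_0}n\Big)^{q+2},$$
which is at most $\eta/Q$ for small $c_\epsilon$.

**2) The case $q=-1$.** Give $k-1$ samples, forming a set $Z$, the loss $\frac\beta2\|w\|^2$ plus a constant. Split $U=V\setminus Z$ into nearly equal groups $V_l$, with losses $\frac\beta2\|w-kp_l\|^2$. Choose $i^*$ uniformly in $V_j$, and let
$$F(A)=B\min\{1,\ \eta|A\cap U|+\mathbb 1[i^*\in A]\},\qquad F_0(A)=B\min\{1,\ \eta|A\cap U|\}.$$
Take the constant so large that, at each vertex of the simplex, every maximizing set contains $Z$.

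At $p_j$, replacing $i^*$ in $Z\cup i^*$ by another sample loses $(1-\eta)\lambda B$ in diversity. It gains at most $\frac\mu2\|p_1-p_2\|^2=(1-\eta)\lambda B$ in loss. So $Z\cup i^*$ is a maximizer at $p_j$. Since $p_j$ minimizes $G(\cdot,Z\cup i^*)$, (a) follows.

The two functions differ only when $i^*\in A$ and $|A\cap U|<1/\eta$. This has probability at most $1/(\eta|V_j|)\le4M/(\eta n)$, which gives (b). □

**Corollary 1. (The staircase)** *Fix $m$ and $k$, and consider instances with $\max_{|A|=k}F(A)\le B$ for a known $B>0$. Let $\mathcal C_n(Q)$ be the infimum, over algorithms with $Q=Q(n)$ queries, of the worst-case value of $k\beta\,\mathbb E\|\hat w-w^*\|^2/(\lambda B)$. As $n\to\infty$,*
$$\mathcal C_n(Q)\to\begin{cases}\frac m{m+1},&Q=o(n),\\[2pt] \frac m{m+1}\Gamma_{k,q},&Q/n^{q+1}\to\infty\text{ and }Q=o(n^{q+2}),\quad 0\le q\le k-2.\end{cases}$$
*For $Q\ge\binom nk$, the value is zero.*

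*Proof.* Querying all $k$-sets determines $g$. Theorems 1 and 2 give everything else except the upper bound in the first line. For that bound, use Case 1 in the proof of Theorem 1, which is valid in every dimension. Take $\hat g=g_0=\max_{|A|=k}\sum_{i\in A}\ell_i$, $D=E=\lambda B$ and $\Gamma=1$, and let $\tau\to0$. No query is needed. □

**Remarks:** The bounds also match as $k\to\infty$. Fix $m$ and $\theta\in(0,1)$, and let $n\ge k^2$. Apply Theorems 1 and 2 with $q/k$ slightly above and slightly below $\theta$, respectively. They show that the constant $\frac m{m+1}\cdot\frac{1-\theta}e$ costs $(n/k)^{(\theta+o(1))k}$ queries. For $q\ge0$ the hard instances have $g(w^*)\le\lambda B$, so Eq. (7) also applies to bounds written in terms of $g(w^*)$, such as Eq. (2).

### 2.3 Additional Improvements in Cost

For large $m$ and $k$, the step $q=0$ approaches $1/e$, the familiar loss of Sviridenko et al. (2017). The issue in this regime is cost, and we now remove the factor $m3^k$.

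We build on continuous greedy (Calinescu et al., 2011) with the distortion of Feldman (2021). Each linear step is replaced by a game with a weighted logarithmic term, as in the program of Eisenberg & Gale (1959). Chen et al. (2023) use a related regularization idea for decremental optimization.

Let $P=\{x\in[0,1]^n:\sum_ix_i=k\}$. For $z\in\mathbb R_+^n$, let $R(z)$ contain each $i$ independently with probability $1-e^{-z_i}$, and put $h(z)=\mathbb EH(R(z))$.

**Proposition 2.** *We have $\partial_ih(z)=\mathbb EH(i|R(z))$. For $z\le z'$,*
$$0\le\langle\nabla h(z'),z'-z\rangle\le h(z')-h(z)\le H_1\|z'-z\|_1.$$
*For all $x\in P$ and all $w$, we have $\langle x,\bar\ell(w)\rangle+\lambda h(x)\le g(w)$.*

These standard facts are proved in Appendix 3.2.

**Algorithm 1.** Given $\epsilon,\delta\in(0,\frac12]$, set
$$\xi=\frac\epsilon{4n},\quad\eta=\frac\epsilon8,\quad\Lambda=\ln\Big(1+\frac1\xi\Big),\quad N=\Big\lceil\frac{2(1+\Lambda)}\epsilon\Big\rceil,\quad c_t=\Big(1+\frac1N\Big)^{t-1-N}.$$
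Start with $z_0=0$ and $y_0=\xi\mathbf 1$. For $t=1,\dots,N$:

1. Set $z_t=z_{t-1}+y_{t-1}/N$.
2. Draw $s=\lceil\ln(2nN/\delta)/(2\eta^2)\rceil$ independent copies of $R(z_t)$. Let $\hat S_i(a)$ be the fraction with $H(i|R)>a$. Compute the trimmed mean $v_{t,i}=\int_0^\infty(\hat S_i(a)-\eta)_+\,da$.
3. Find a saddle point $(w_t,x_t)$ of the convex-concave problem
$$\min_w\max_{x\in P}\ \langle x,\bar\ell(w)\rangle+\lambda c_t\sum_iv_{t,i}\,y_{t-1,i}\ln(x_i+\xi).$$
4. Set $y_t=x_t+\xi\mathbf 1$.

Return $\hat w=\frac1N\sum_tw_t$.

**Theorem 3. (Nearly linear inner loop)** *Algorithm 1 makes $O\big(n\epsilon^{-3}\log\frac n\epsilon\log\frac n{\epsilon\delta}\big)$ queries, in $O(\epsilon^{-1}\log\frac n\epsilon)$ parallel batches. With probability at least $1-\delta$,*
$$g(\hat w)+\frac{k\beta}2\|\hat w-w\|^2\le g(w)+\Big(\frac1e+\epsilon\Big)\lambda H_k\qquad\text{for all }w.\tag{8}$$
*In particular, $\|\hat w-w^*\|^2\le(1/e+\epsilon)\lambda H_k/(k\beta)$.*

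*Proof.* There are at most $(n+1)(sN+1)$ queries. An empirical distribution function from $s$ independent samples is uniformly within $\eta$ of the true one, except with probability at most $2e^{-2s\eta^2}$ (Massart, 1990). Apply this conditionally on the past and take a union bound. After integration, with probability at least $1-\delta$,
$$\mathbb E\min\{a,H(i|R(z_t))\}-2\eta a\le v_{t,i}\le\partial_ih(z_t)\qquad\text{for all }t,\ i\text{ and }a\ge0.\tag{9}$$
We work on this event.

Put $u_{t,i}=c_tv_{t,i}y_{t-1,i}/y_{t,i}$ and $h_t=h(z_t)$. Fix $w$ and a $k$-set $A$. The saddle point conditions give
$$\langle\mathbf 1_A,\bar\ell(w_t)\rangle\le\langle x_t,\bar\ell(w_t)\rangle+\lambda\langle u_t,x_t-\mathbf 1_A\rangle,\qquad\langle x_t,\bar\ell(w_t)\rangle+\tfrac\mu2\|w_t-w\|^2\le\langle x_t,\bar\ell(w)\rangle.\tag{10}$$
By Eq. (9) and Proposition 2,
$$\langle u_t,x_t\rangle\le c_t\langle\nabla h(z_t),y_{t-1}\rangle\le Nc_t(h_t-h_{t-1}).\tag{11}$$

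Next we bound $\sum_t\langle u_t,\mathbf 1_A\rangle$ from below. Order $A$ and let $a_i=H(i|A_{<i})$, so that $\sum_{i\in A}a_i=H(A)$. Let $f_{t,i}$ be the positive part of the left side of Eq. (9) at $a=a_i$, and set $f_{N+1,i}=0$. These numbers lie in $[0,a_i]$ and do not increase with $t$. Since $\min\{a_i,H(i|R)\}\ge H(i|R\cup A_{<i})$,
$$\sum_{i\in A}f_{t,i}\ge(1-2\eta)H(A)-h_t.\tag{12}$$
Let $d_{t,i}=\ln(y_{t,i}/\xi)\in[0,\Lambda]$, so $d_{0,i}=0$. The inequality $e^{-x}\ge1-x$ gives
$$u_{t,i}\ge c_tf_{t,i}(1-d_{t,i}+d_{t-1,i}).$$
Because $c_t\le c_{t+1}\le1$, summation by parts yields
$$\sum_{t=1}^Nc_tf_{t,i}(d_{t,i}-d_{t-1,i})=\sum_{t=1}^Nd_{t,i}(c_tf_{t,i}-c_{t+1}f_{t+1,i})\le\Lambda\sum_{t=1}^N(f_{t,i}-f_{t+1,i})\le\Lambda a_i.\tag{13}$$

Combine Eqs. (11)–(13), using $c_{t+1}=c_t+c_t/N$ and $\frac1N\sum_tc_t=1-c_1$:
$$\frac1N\sum_t\langle u_t,x_t-\mathbf 1_A\rangle\le\sum_t(c_{t+1}h_t-c_th_{t-1})-H(A)+\Big(c_1+2\eta+\frac\Lambda N\Big)H_k.$$
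The sum on the right equals $h_N$. With $\bar x=\frac1N\sum_tx_t\in P$, we have $z_N\le\bar x+\xi\mathbf 1$, so $h_N\le h(\bar x)+\epsilon H_k/4$. Also $c_1\le1/e+1/N$. Hence the right side is at most $h(\bar x)-H(A)+(1/e+\epsilon)H_k$.

Averaging Eq. (10) and using convexity now gives
$$G(\hat w,A)+\tfrac\mu2\|\hat w-w\|^2\le\langle\bar x,\bar\ell(w)\rangle+\lambda h(\bar x)+(1/e+\epsilon)\lambda H_k.$$
Apply Proposition 2 and maximize over $A$ to obtain Eq. (8). For the last claim, take $w=w^*$ and use $g(\hat w)\ge g(w^*)+\frac\mu2\|\hat w-w^*\|^2$. □

**Remarks:** Since $1/e<1/2\le m/(m+1)$, Theorem 2 with $q=-1$ applies to this accuracy. For fixed small $\epsilon$ and $\delta$, and $k$ up to a small constant fraction of $n$, the query count is therefore optimal up to logarithms.

Now suppose the losses are $L$-smooth. A *pass* evaluates all losses and their gradients at one point $y$. It determines the convex function
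$$\phi_y(w)=\max_{|A|=k}\Big\{\sum_{i\in A}\big[\ell_i(y)+\langle\nabla\ell_i(y),w-y\rangle\big]+\lambda F(A)\Big\}.$$
Adding a strongly convex quadratic to $\phi_y$ gives an instance of Eq. (1) with explicit losses, each receiving $1/k$ of the quadratic. Algorithm 1 therefore applies to it with no further passes. We insert it into a standard accelerated scheme (Nesterov, 2004; Tseng, 2008). The tolerance of such schemes to subproblem errors is known (Stonyakin et al., 2020), and Eq. (8) is the kind of guarantee they need.

Let $\theta=\sqrt{\beta/L}$. Let $w^1=b^1$ be the output of Algorithm 1 on $\phi_{w^0}+\frac{kL}2\|\cdot-w^0\|^2$. For $t\ge1$, set $y=(w^t+\theta b^t)/(1+\theta)$, and let $b^{t+1}$ be its output on
$$\psi_t=\phi_y+\frac\mu2\|\cdot-y\|^2+\frac{\mu(1-\theta)}{2\theta}\|\cdot-b^t\|^2.$$
Then set $w^{t+1}=(1-\theta)w^t+\theta b^{t+1}$.

**Theorem 4. (Overall convergence)** *Run $p\ge1$ passes, giving each call to Algorithm 1 failure probability $\delta/p$. With probability at least $1-\delta$, the point $\hat w^p=(w^p+b^p)/2$ satisfies*
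$$\|\hat w^p-w^*\|^2\le\frac L\beta\Big(1-\sqrt{\frac\beta L}\Big)^p\|w^0-w^*\|^2+\Big(\frac1e+\epsilon\Big)\frac{\lambda H_k}{k\beta}.$$

*Proof.* Assume that every call succeeds. Put $E=(1/e+\epsilon)\lambda H_k$ and $\Phi_t=g(w^t)-g(w^*)+\frac\mu2\|b^t-w^*\|^2$. For every $y$,
$$\phi_y+\tfrac\mu2\|\cdot-y\|^2\le g\le\phi_y+\tfrac{kL}2\|\cdot-y\|^2.\tag{14}$$
For the first call, Eqs. (8) and (14) give
$$\Phi_1\le\tfrac{kL}2(1-\theta^2)\|w^0-w^*\|^2+E\le kL(1-\theta)\|w^0-w^*\|^2+E.$$
In later steps, $w^{t+1}-y=\theta\big[(1-\theta)(b^{t+1}-b^t)+\theta(b^{t+1}-y)\big]$. Thus Eq. (14), convexity and $kL\theta^2=\mu$ imply
$$g(w^{t+1})\le(1-\theta)g(w^t)+\theta\psi_t(b^{t+1}).$$
The losses defining $\psi_t$ are $(\beta/\theta)$-strongly convex, so Eqs. (8) and (14) give
$$\theta\psi_t(b^{t+1})+\tfrac\mu2\|b^{t+1}-w^*\|^2\le\theta g(w^*)+\tfrac{\mu(1-\theta)}2\|b^t-w^*\|^2+\theta E.$$
Together these yield $\Phi_{t+1}-E\le(1-\theta)(\Phi_t-E)$. Finally,
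$$\mu\|\hat w^p-w^*\|^2\le\tfrac\mu2\|w^p-w^*\|^2+\tfrac\mu2\|b^p-w^*\|^2\le\Phi_p.\qquad\square$$

**Remarks:** Theorem 3 of Zhou and Bilmes has contraction factor $1-\beta/L$ and an error term that grows linearly with $p$. Here the rate is accelerated and the error term does not depend on $p$. At stage $T$ of their schedule, $\lambda=\lambda_0(1-\gamma)^T$ and $k=k_0+T\Delta$. By Proposition 1, our error term is then at most
$$\Big(\frac1e+\epsilon\Big)\frac{\kappa_F\lambda_0(1-\gamma)^T}{\beta(k_0+T\Delta)}\max_{|A|=k}F(A).$$

## References

A. Adibi, A. Mokhtari, and H. Hassani. Minimax optimization: The case of convex-submodular. In *AISTATS*, 2022.

A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. In *SODA*, 2014.

Y. Bengio, J. Louradour, R. Collobert, and J. Weston. Curriculum learning. In *ICML*, 2009.

G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.

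J. Chen, A. Sidford, and T.-W. Tu. Entropy regularization and faster decremental matching in general graphs. arXiv:2312.09077, 2023.

E. Eisenberg and D. Gale. Consensus of subjective probabilities: The pari-mutuel method. *Ann. Math. Statist.*, 1959.

M. Feldman. Guess free maximization of submodular and linear sums. *Algorithmica*, 2021.

Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*, 2014.

B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 1960.

C. Harshaw, M. Feldman, J. Ward, and A. Karbasi. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. In *ICML*, 2019.

F. John. Extremum problems with inequalities as subsidiary conditions. In *Courant Anniversary Volume*, 1948.

H. Jung. Über die kleinste Kugel, die eine räumliche Figur einschliesst. *J. Reine Angew. Math.*, 1901.

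M. P. Kumar, B. Packer, and D. Koller. Self-paced learning for latent variable models. In *NIPS*, 2010.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.

S. Mitra, M. Feldman, and A. Karbasi. Submodular + concave. In *NeurIPS*, 2021.

G. L. Nemhauser and L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Math. Oper. Res.*, 1978.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

F. Stonyakin et al. Inexact relative smoothness and strong convexity for optimization and variational inequalities by inexact model. arXiv:2001.09013, 2020.

M. Sviridenko, J. Vondrák, and J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Math. Oper. Res.*, 2017.

T. Terao. Nearly-linear query algorithm for submodular maximization subject to a matroid constraint. arXiv:2611.05021, 2026.

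P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

T. Zhou and J. Bilmes. Minimax curriculum learning: Machine teaching with desirable difficulties and scheduled diversity. In *ICLR*, 2018. Theorem numbers refer to the anonymous submission version, *Scheduled learning with declining diversity and incremental difficulty*.

## 3 Appendix

### 3.1 Proof of Proposition 1

*Proof.* $H$ differs from $F$ by a modular function, and $H(i|A)=F(i|A)-F(i|V\setminus i)\ge0$ for $i\notin A$. Monotonicity and subadditivity give $H_1\le H_k\le kH_1$.

For a normalized monotone submodular $f$ of curvature at most $\kappa\le1$,
$$f(A)-\sum_{i\in A}f(i|V\setminus i)\le f(A)-(1-\kappa)\sum_{i\in A}f(i)\le\kappa f(A).$$
The left side equals $H(A)$ for $f=F$, and $\lambda H(A)$ for $f=G(w^*,\cdot)$. Finally,
$$\frac x{1-e^{-x}}=\frac x2+\frac x2\coth\frac x2\ge1+\frac x2,$$
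so $2(1/\alpha-1)\ge\kappa_G$ for either choice of $\alpha$. □

### 3.2 Proof of Proposition 2

*Proof.* Conditioning on the other elements gives
$$\partial_ih(z)=e^{-z_i}\,\mathbb EH(i|R(z)\setminus i)=\mathbb EH(i|R(z))\in[0,H_1].$$
For $z\le z'$, the sets can be coupled so that $R(z)\subseteq R(z')$. Hence $\nabla h$ is non-increasing, and integrating along the segment proves the first inequalities.

Since $1-e^{-x_i}\le x_i$ and $H$ is monotone, $\langle x,\bar\ell(w)\rangle+\lambda h(x)$ is at most the multilinear extension of $G(w,\cdot)$ at $x$. By submodularity, this extension is convex along each direction $e_i-e_j$.

We finish with pipage rounding (Calinescu et al., 2011). A non-integral point of $P$ has at least two fractional coordinates, and we can make one of them integral without lowering the extension. Repeating this ends at some $\mathbf 1_A$ with $|A|=k$, where the value is $G(w,A)\le g(w)$. □
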